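# Locally Minimax Online Active Learning with Surrogate Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a streaming active learning algorithm for bounded surrogate losses that attains the generalization rate of passive learning with no assumption on the distribution. Its label complexity is locally minimax at every distribution, up to logarithmic factors and an unavoidable additive term. At each time scale, it requests no more labels than a pool-based learner needs merely to verify an answer on some distribution with the same marginal and nearly the same risks. When the requester functions can express the noise level, the comparison holds on the true distribution itself. Under the assumption of DeSalvo, Gentile and Thune (2021), their bound $\tilde O(n\nu(\theta+C))$ becomes $\tilde O(n\beta C+\sqrt{n/\nu})$. The disagreement coefficient $\theta$ disappears, and the best zero-one error $\beta$ replaces the best surrogate risk $\nu$ in the leading term. The results cover multi-class problems.

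## 1 Introduction

An online active learner sees instances one at a time and must decide immediately whether to pay for each label. After $n$ rounds, it should predict as well as a learner that bought all $n$ labels. We study how few labels this takes when performance is measured by a surrogate loss and the hypothesis class may be misspecified.

Our starting point is the ALPS algorithm of DeSalvo et al. [2021]. It combines the pseudo-labels of Dasgupta et al. [2007] and the importance weights of Beygelzimer et al. [2009] with *requester functions*, which mark regions where pseudo-labels are unsafe. Its analysis assumes that some requester marks a region of mass at most $C\nu$ outside which the best hypothesis has zero loss. The stated guarantees are excess risk $\tilde O(\sqrt{\nu/n}+1/n)$ and label complexity $\tilde O(n\nu(\theta+C))$. The latter is optimal only in the worst case, and only if $\theta$ and $C$ are constants.

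More is known for the zero-one loss. Hanneke [2025] removed $\theta$ from the leading term, obtaining the minimax term $d\beta^2/\varepsilon^2$ for VC dimension $d$ with an improper pool-based learner. Price and Zhou [2023] compete with the best learner for a given class and marginal when the target error is a constant multiple of $\beta$.

A second line of work optimizes the sampling distribution [Zhang and Chaudhuri, 2014, Huang et al., 2015]. The results closest to ours are the gap-dependent bounds of Katz-Samuels et al. [2021] for pools and of Camilleri et al. [2021] for streams. These bounds charge every label the worst-case variance, so they do not reward predictable labels. Weltz et al. [2023] adapt to unequal variances in linear bandits, under a parametric model of the variance. Our goal is to adapt to the marginal, the gaps and the noise together, with no model, and with a matching lower bound.

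### 1.1 Contributions

We introduce NEPAL (NEyman sampling over Pseudo-labels for Active Learning). Like ALPS, it works in the stream and outputs a member of the class. It does not know the marginal.

- It attains the passive rate $\varepsilon_n$ on every distribution (Theorem 1).
- Its label complexity is locally minimax, up to logarithmic factors and an additive $\tilde O(1/\varepsilon_n)$ (Theorems 2 and 3). The additive term is necessary (Proposition 1).
- If the requesters can express the noise level, it is instance-optimal in the same sense (Theorem 4).
- Its leading term improves on that of ALPS. Up to logarithms, it is never larger than those of Hanneke [2025] and Katz-Samuels et al. [2021] on finite classes, and it can be polynomially smaller than all three (Section 4.1).

We allow any finite label set, an extension left open by DeSalvo et al. [2021].

### 1.2 Main Ideas

If the conditional label distribution were known, one would use it as a control variate and request labels in proportion to a conditional standard deviation [Neyman, 1934, Zrnic and Candès, 2024]. In the agnostic setting this distribution cannot be learned. NEPAL substitutes a soft pseudo-label chosen by defensive forecasting [Vovk et al., 2005] against exponentially weighted tests, as in Gupta et al. [2022].

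The new observation is that the pseudo-labels also yield a lower bound. Their average defines a distribution with nearly the same risks as the true one. By concavity, the cost of the optimal sampling rule for this distribution is, up to logarithms, at least what NEPAL spent. Hence, whenever NEPAL requests many labels, it has constructed a nearby problem on which every proper learner must do so.

Our notion of a nearby problem is in the spirit of outcome indistinguishability [Dwork et al., 2021]. Dughmi and Pour [2026] use a related relaxation of instance optimality in passive learning.

## 2 Preliminaries and Notation

Examples are drawn i.i.d. from a distribution $D$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. Each hypothesis $h$ in a finite class $H$ has a loss $\ell_h(x,y)\in[0,1]$ and a predicted label $\hat y_h(x)$. In the setting of ALPS, $\ell_h(x,y)=\ell(h(x),y)/B$ and $\hat y_h=\operatorname{sgn}h$, where $\ell$ dominates the zero-one loss and its bound $B$ is treated as a constant. Let

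$$err(h)=\mathbb E\ell_h,\qquad \nu=\min_h err(h),\qquad \Delta_h=err(h)-\nu,\qquad \beta=\min_h\mathbb P[\hat y_h(x)\ne y].$$

Let $R$ be a finite class of requesters $r:\mathcal X\to\mathbb R$, where $r$ marks the region $\{r>0\}$. We assume that $R$ contains $r\equiv0$, which may be its only member. The *leak* of a pair is $e_{h,r}(x,y)=\mathbb I\{\hat y_h(x)\neq y\}\mathbb I\{r(x)\le0\}$. Let $U$ be the family of all $\ell_h$ and all $e_{h,r}$. For $\delta\in(0,1)$, set

$$L_n=\ln\frac{60|H||R|n}{\delta},\qquad \varepsilon_n=\sqrt{\frac{\nu L_n}{n}}+\frac{L_n}{n}.$$

The sequence $\varepsilon_n$ is non-increasing, and $\varepsilon_{2n}\ge\varepsilon_n/2$. The letter $c$ denotes universal constants, and $\tilde O$ hides powers of $L_n$.

For a distribution $p$ on $\mathcal Y$, let $g(x,p)$ and $\operatorname{Var}_p g(x)$ be the mean and variance of $g(x,\cdot)$ under $p$. Let $\operatorname{osc}_g(x)=\max_y g(x,y)-\min_y g(x,y)$. We write $\Delta'_h$, $\mathbb E'$, $\mathbb P'$ and $\operatorname{Var}'$ for quantities computed under a distribution $D'$.

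**Definition 1.** Consider learners that see an infinite i.i.d. pool, request labels adaptively, halt almost surely, and output a member of $H$. Such a learner *verifies* $(D,\varepsilon)$ if its excess risk is at most $\varepsilon$, with probability at least $3/4$, under every $\tilde D$ that has the marginal of $D$ and satisfies $\frac12\le d\tilde D/dD\le\frac32$. Let $\mathrm{OPT}(D,\varepsilon)$ be the infimum, over these learners, of the expected number of labels requested under $D$.

A verifier may be tailored to $D$. Every proper learner that is $\varepsilon$-accurate with probability $3/4$ on all distributions, in a pool or a stream, is a verifier.

**Definition 2.** For $\alpha\in(0,1/4]$, the set $\mathcal N_\alpha(D,\varepsilon)$ of *twins* of $D$ consists of all $D'$ with the same marginal such that

$$|\Delta'_h-\Delta_h|\le\alpha(\varepsilon+\Delta_h)\quad(h\in H),\qquad |\mathbb E'u-\mathbb Eu|\le\alpha(\varepsilon+\mathbb Eu)\quad(u\in U).$$

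The *local label complexity* is $\Lambda_\alpha(D,\varepsilon)=\sup_{D'\in\mathcal N_\alpha(D,\varepsilon)}\mathrm{OPT}(D',\varepsilon)$.

## 3 The NEPAL Algorithm

For $n=1,2,4,\dots$, *epoch $n$* consists of rounds $n,\dots,2n-1$, which we renumber $t=1,\dots,n$. An epoch starts with an accuracy $s$, a reference hypothesis $\hat h$, and estimates $\hat\Delta_h$ and $\hat\nu$. Put $L=L_n$ and $\lambda=100L/n$.

The algorithm keeps a weight $w$ for each of two kinds of tests. The $2|H|$ *gap tests* $g$ are the functions $\pm g_h$, where

$$g_h=\frac{\ell_h-\ell_{\hat h}}{s+\hat\Delta_h}.$$

This normalization follows Katz-Samuels et al. [2021]. Let $\pi_t$ be the distribution on gap tests proportional to their weights before round $t$, and define

$$b_t(x)=\tfrac12\Big(\sum_g\pi_t(g)\operatorname{osc}_g(x)^2\Big)^{1/2},\qquad \omega_t(x,p)=\Big(\sum_g\pi_t(g)\operatorname{Var}_pg(x)\Big)^{1/2}.$$

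Since $|g|\le1/s$, we have $\omega_t\le b_t\le1/s$. Each $u\in U$ gives two *level tests* $v$, which in round $t$ are the functions $v_t=u/s$ and $v_t=b_tu$. Both take values in $[0,1/s]$.

With pseudo-label $p$, the request probability is

$$q_t(x,p)=\min\Big\{1,\ \frac{4\lambda}{s}+\mu_t\,\omega_t(x,p)\Big\},\qquad \mu_t=\frac{3\lambda^2S_{t-1}\log_2(2n)}{L},$$

where $S_t$ is the running sum in Algorithm 1. To choose the pseudo-label at $x$, let

$$\begin{aligned}F_t(p,y)={}&\sum_gw_g\Big[\lambda\big(g(x,y)-g(x,p)\big)+\frac{3\lambda^2\big(g(x,y)-g(x,p)\big)^2}{q_t(x,p)}-3\lambda^2g(x,y)^2\Big]\\&+\frac{3\lambda}2\sum_vw_v\big[v_t(x,p)-v_t(x,y)\big].\end{aligned}$$

The pseudo-label $p_t(x)$ is a distribution $p$ satisfying

$$F_t(p,y)\le\sum_{y'}p(y')F_t(p,y')\qquad\text{for all }y\in\mathcal Y.\tag{1}$$

A solution exists. The map sending $p$ to the Euclidean projection of $p+F_t(p,\cdot)$ onto the simplex is continuous, so Brouwer's theorem gives a fixed point. The optimality condition for the projection at that point is (1). We take the lexicographically smallest solution, so that $p_t(\cdot)$ is a measurable function determined by the past. For binary labels, solving (1) is one-dimensional root finding.

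---

**Algorithm 1: NEPAL**

Set $\Gamma=600$, $s=4$, $\hat\nu=1$, $\hat\Delta\equiv0$, and pick any $\hat h\in H$.

**For** $n=1,2,4,\dots$:

1. Set $s\leftarrow\max\{s/2,\ \Gamma\sqrt{\hat\nu L/n},\ \Gamma^2L/n\}$ and $S_0=1/s$. Set all weights to $1$.
2. **For** $t=1,\dots,n$:
   - Receive $x_t$. Set $p_t=p_t(x_t)$, $q_t=q_t(x_t,p_t)$, $\omega_t=\omega_t(x_t,p_t)$ and $S_t=S_{t-1}+\omega_t$.
   - Draw $Q_t\sim\text{Bernoulli}(q_t)$, and request $y_t$ if $Q_t=1$.
   - Set $X_{t,g}=\lambda Q_t\big(g(x_t,y_t)-g(x_t,p_t)\big)/q_t$ and $Z_{t,v}=\lambda Q_tv_t(x_t,y_t)/q_t$.
   - Multiply $w_g$ by $\exp(X_{t,g}+X_{t,g}^2)$ and $w_v$ by $\exp(\lambda v_t(x_t,p_t)-2Z_{t,v})$.
3. Let $\widehat{err}(h)=\frac1n\sum_t\ell_h(x_t,p_t)$. Set $\hat h\leftarrow\arg\min_h\widehat{err}(h)$, then $\hat\Delta_h\leftarrow\widehat{err}(h)-\widehat{err}(\hat h)$.
4. Set $\hat\nu\leftarrow\frac s2+\frac2n\min_h\sum_tQ_t\ell_h(x_t,y_t)/q_t$.

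After any number $n$ of rounds, the output $h_n$ is the current $\hat h$.

---

## 4 Theoretical Guarantees

All upper bounds below hold simultaneously on one event of probability at least $1-\delta$. The first needs no assumption on $D$ or $R$.

**Theorem 1.** *For every $n\geq1$,*

$$err(h_n)\le\nu+c\Big(\sqrt{\frac{\nu L_n}{n}}+\frac{L_n}{n}\Big).$$

The label complexity is governed by the following quantity, where $\pi$ ranges over distributions on $H\times H$:

$$\Phi(D,\varepsilon)=\max_\pi\left(\mathbb E_x\sqrt{\sum_{h,h'}\pi(h,h')\frac{\operatorname{Var}(\ell_h-\ell_{h'}\mid x)}{(\varepsilon+\Delta_h+\Delta_{h'})^2}}\right)^2 .$$

**Theorem 2.** *For every epoch $n$ and every $\alpha\in(0,1/4]$, there is a twin $D'\in\mathcal N_\alpha(D,\varepsilon_n)$ such that the number $N_n$ of labels requested in the epoch satisfies*

$$N_n\le\frac{c|\mathcal Y|}{\alpha}L_n\log(2n)\Big(\Phi(D',\varepsilon_n)+\frac1{\varepsilon_n}\Big).$$

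**Theorem 3.** *For every distribution $D$ and every $\varepsilon>0$, $\ \Phi(D,\varepsilon)\le72\big(\mathrm{OPT}(D,\varepsilon)+1/\varepsilon\big)$.*

Together these give our main result:

$$N_n\le\frac{c|\mathcal Y|}{\alpha}L_n\log(2n)\Big(\Lambda_\alpha(D,\varepsilon_n)+\frac1{\varepsilon_n}\Big).\tag{2}$$

The total label complexity is the sum of (2) over the logarithmically many epochs. No $\varepsilon_n$-accurate proper learner has an expected label complexity below $\Lambda_\alpha$ throughout the twins of $D$, so (2) is locally minimax. The constant in Theorem 1 does not affect this conclusion. Since $\Phi(D,\varepsilon)\le a^2\Phi(D,a\varepsilon)$ for $a\ge1$, allowing the competitor accuracy $a\varepsilon_n$ costs only a factor $a^2$.

The twins can be dispensed with when the requesters are expressive enough.

**Assumption 1** (at accuracy $\varepsilon$, with constant $\kappa\ge1$)**.** *For each $i=1,\dots,\lceil\log_4(1/\varepsilon)\rceil$ there is a pair $(h,r)\in H\times R$ such that, for almost every $x$,*

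$$r(x)\le0\ \Rightarrow\ \mathbb P[y\ne\hat y_{h}(x)\mid x]\le4^{-i},\qquad r(x)>0\ \Rightarrow\ \min_y\mathbb P[y\mid x]\ge4^{-i}/\kappa .$$

For example, suppose $\mathbb P[y=1\mid x]=1/(1+e^{-h(x)})$ for some $h\in H$. Then the margin requesters $\lceil i\ln4\rceil-|h(x)|$ give $\kappa=6$. In contrast, the logistic loss never vanishes, so the zero-loss condition of ALPS forces a requester that marks all of $\mathcal X$.

**Theorem 4.** *Under Assumption 1 at accuracy $\varepsilon_n$, the number of labels requested in the first $n$ rounds is at most*

$$c\,\kappa L_n\log^2(2n)\big(\mathrm{OPT}(D,\varepsilon_n)+1/\varepsilon_n\big).$$

Theorem 2 also yields explicit bounds. Let $d_{h,h'}(x)=\max_y|\ell_h(x,y)-\ell_{h'}(x,y)|$. Let $K_\ell\ge1$ be such that $d_{h,h'}(x)\le K_\ell|\ell_h(x,y)-\ell_{h'}(x,y)|$ always holds. This is the slope asymmetry of Beygelzimer et al. [2009]. Finally, let

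$$\rho(\varepsilon)=\inf_{\varphi>0,\ \mathbb E\varphi(x)=1}\ \max_{h,h'}\frac{\mathbb E[d_{h,h'}(x)^2/\varphi(x)]}{(\varepsilon+\Delta_h+\Delta_{h'})^2}.$$

**Corollary 1.** *For fixed $|\mathcal Y|$, the number of labels requested in the first $n$ rounds obeys each of the following bounds:*

1. $\tilde O\big(\min_{h,r}(\beta\,\mathbb P[r>0]+\mathbb Ee_{h,r})/\varepsilon_n^2+1/\varepsilon_n\big)$;
2. $\tilde O\big(K_\ell(\beta\nu/\varepsilon_n^2+1/\varepsilon_n)\big)$;
3. $\tilde O\big(\rho(\varepsilon_n)+1/\varepsilon_n\big)$.

The additive term in (2), Theorem 4 and Corollary 1(1) cannot be removed.

**Proposition 1.** *Take the normalized squared loss $(1-yh(x))^2/4$. For all $\nu\in[0,3/32]$ and $\varepsilon\le1/132$, there are classes $H,R$ and distributions $D_0,\dots,D_k$, with $k=\lfloor1/(33\varepsilon)\rfloor$, such that:*

- *each distribution satisfies the assumption of ALPS with $C=4/3$ and $\theta=0$, and has best risk $\nu+O(\varepsilon)$;*
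- *$D_0$ has best risk $\nu$, satisfies Assumption 1 with $\kappa=1$, and has $\Lambda_\alpha(D_0,\varepsilon)=0$;*
- *every proper learner that is $\varepsilon$-accurate with probability $3/4$ on each $D_i$ requests at least $k/4$ labels under $D_0$, with probability at least $1/3$.*

### 4.1 Comparisons to ALPS and to Zero-One Bounds

Under the assumption of ALPS, some pair has $\mathbb Ee_{h,r}=0$ and $\mathbb P[r>0]=O(C\nu)$. Since $1/\varepsilon_n^2\le n/\nu$, Corollary 1(1) gives

$$\tilde O\big(n\beta C+\sqrt{n/\nu}\big)\qquad\text{in place of}\qquad\tilde O\big(n\nu(\theta+C)\big).$$

Here $\beta\le B\nu$, and the additive term is at most $n\nu$ once $n\ge\nu^{-3}$.

The ALPS bound is printed without an additive term, but it needs one too. With $\nu=n^{-1/2}$, Proposition 1 shows that the passive rate can require $n^{3/4}/\mathrm{polylog}(n)$ labels while $n\nu(\theta+C)=O(\sqrt n)$.

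DeSalvo et al. [2021] also allow a loss $\epsilon_0$ outside the marked region, at the price of adding $\epsilon_0$ to the risk. NEPAL has no such bias. Its extra $\epsilon_0/\varepsilon_n^2$ labels are absorbed by the additive term whenever their guarantee retains the passive rate.

For the binary zero-one loss, $K_\ell=1$ and $\nu=\beta$. Up to logarithms, Corollary 1(2) then has the leading term of Hanneke [2025]. The quantity $\rho$ agrees up to a constant with the design complexity of Katz-Samuels et al. [2021] and Camilleri et al. [2021].

Theorem 2 can be much smaller than all of these bounds. Split $\mathcal X$ into two halves of equal mass, label them $+1$ and $-1$, and flip each label with probability $\tau$. Let $H$ contain the two constant classifiers, and let $R$ contain a requester for each half. Then $\nu=1/2$, and all the earlier bounds are linear in $n$ up to logarithms. The leaks force every twin to have noise $O(\tau+\varepsilon_n)$, so Theorem 2 and inequality (7) below give $\tilde O(n\tau+\sqrt n)$.

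These comparisons concern leading terms. For the zero-one loss, earlier additive terms are smaller than ours when the disagreement coefficient or star number is small, and Hanneke's leading term has fewer logarithms.

## 5 Conclusion

A single streaming algorithm attains the passive rate and a locally minimax label complexity for every bounded loss, up to logarithms and a necessary additive term. Requesters are not needed for correctness. They shrink the set of twins and thereby improve the bound. Extensions to infinite classes and to improper competitors remain open.

## References

- A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. ICML, 2009.
- R. Camilleri, Z. Xiong, M. Fazel, L. Jain, K. Jamieson. Selective sampling for online best-arm identification. NeurIPS, 2021.
- S. Dasgupta, D. Hsu, C. Monteleoni. A general agnostic active learning algorithm. NIPS, 2007.
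- G. DeSalvo, C. Gentile, T. S. Thune. Online active learning with surrogate loss functions. NeurIPS, 2021.
- S. Dughmi, A. F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.
- C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.
- V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: Means, moments, and prediction intervals. ITCS, 2022.
- S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS, 2025.
- T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, R. Schapire. Efficient and parsimonious agnostic active learning. NIPS, 2015.
- J. Katz-Samuels, J. Zhang, L. Jain, K. Jamieson. Improved algorithms for agnostic pool-based active classification. ICML, 2021.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
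- J. Neyman. On the two different aspects of the representative method. J. Royal Statistical Society, 1934.
- E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS, 2023.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- J. Weltz, T. Fiez, A. Volfovsky, E. Laber, B. Mason, H. Nassif, L. Jain. Experimental designs for heteroskedastic variance. NeurIPS, 2023.
- C. Zhang, K. Chaudhuri. Beyond disagreement-based agnostic active learning. NIPS, 2014.
- T. Zrnic, E. Candès. Active statistical inference. ICML, 2024.

## A Proofs of the Generalization Bound

### A.1 Concentration Inequalities

**Lemma 1.** *Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal F_t)$, and let $m_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$. Each of the following fails with probability at most $e^{-L}$.*

1. *If $|X_t|\le1/2$, then $\sum m_t\le\sum(X_t+X_t^2)+L$.*
2. *If $X_t\in[0,1]$, then $\sum X_t\le2\sum m_t+L$.*
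3. *If $X_t\in[0,1]$, then $\sum m_t\le2\sum X_t+2L$.*

*Proof.* On the respective ranges, $e^{-z-z^2}\le1-z$, $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence the exponentials of the partial sums of $m_t-X_t-X_t^2$, of $X_t-2m_t$ and of $m_t/2-X_t$ are supermartingales. Apply Markov's inequality. ∎

We also use Bernstein's inequality. For $n$ i.i.d. variables with variance at most $V$ and deviations at most $M$, the sample mean exceeds the mean by more than $\sqrt{2VL/n}+2ML/(3n)$ with probability at most $e^{-L}$.

### A.2 Controlling the Pseudo-Label Noise

We will show by induction that, between epochs,

$$|\hat\Delta_h-\Delta_h|\le\frac{s+\Delta_h}4\quad(h\in H),\qquad \nu\le\hat\nu\le4\nu+s.\tag{3}$$

This holds initially. Fix an epoch and condition on a past in which (3) holds. Step 1 at most halves $s$, and $\hat\Delta_{\hat h}=0$. So during the epoch,

$$\frac{s+\Delta_h}2\le s+\hat\Delta_h\le\frac{3(s+\Delta_h)}2,\qquad\Delta_{\hat h}\le s,\qquad s\ge\max\Big\{\Gamma\sqrt{\frac{\nu L}n},\frac{\Gamma^2L}n\Big\}.\tag{4}$$

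In particular $4\lambda/s\le1$. Thus $q_t\ge4\lambda/s$, $|X_{t,g}|\le1/2$ and $Z_{t,v}\in[0,1/4]$. Since $(\ell_h-\ell_{\hat h})^2\le\ell_h+\ell_{\hat h}$,

$$\mathbb Eg_h^2\le\frac{4(2\nu+\Delta_h+s)}{(s+\Delta_h)^2}\le\frac{8\nu}{s^2}+\frac4s\le\frac{12n}{\Gamma^2L}.\tag{5}$$

Let $W_t$ be the total weight after round $t$, and let $J=W_0\le6|H||R|$ be the number of tests.

**Lemma 2.** $\mathbb EW_n\le Je^{2L}$.

*Proof.* Fix the past and $(x_t,y_t)$, and let $\mathbb E_Q$ denote the average over $Q_t$. For gap tests we use $e^{z+z^2}\le1+z+3z^2$, valid for $|z|\le1/2$.

For a level test, put $a=\lambda v_t(x_t,p_t)\le1/4$ and $a'=\lambda v_t(x_t,y_t)\le q_t/4$. Since $1-e^{-z}\ge3z/4$ on $[0,1/2]$, its expected multiplier is

$$e^a\big(1-q_t(1-e^{-2a'/q_t})\big)\le e^a\big(1-\tfrac32a'\big)\le1+\tfrac32(a-a').$$

Summing over all tests gives

$$\mathbb E_QW_t-W_{t-1}\le F_t(p_t,y_t)+3\lambda^2\sum_gw_g\,g(x_t,y_t)^2 .$$

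Now apply (1). Under $y\sim p_t$ the linear terms of $F_t$ have mean zero, and the second moment of $g$ is at least its variance. Therefore

$$F_t(p_t,y_t)\le3\lambda^2W_{t-1}\,\omega_t^2\Big(\frac1{q_t}-1\Big)\le W_{t-1}A_t,\qquad A_t:=\frac{3\lambda^2\omega_t}{\mu_t}.$$

The second inequality holds because either $q_t=1$ or $q_t\ge\mu_t\omega_t$. Since $(1+A+A')e^{-A}\le1+A'$ for $A,A'\ge0$,

$$\mathbb E_Q\big[W_te^{-A_t}\big]\le W_{t-1}\Big(1+3\lambda^2\sum_g\pi_t(g)g(x_t,y_t)^2\Big).$$

By (5), the average of the right side over $(x_t,y_t)$ is at most $W_{t-1}(1+L/n)$. Hence $\mathbb E[W_ne^{-\sum_tA_t}]\le Je^L$.

Finally, $\omega_t\le1/s\le S_{t-1}$ gives $\omega_t/S_{t-1}\le\log_2(S_t/S_{t-1})$, and $S_n/S_0\le n+1\le2n$. Thus, on every run,

$$\sum_tA_t=\frac L{\log_2(2n)}\sum_t\frac{\omega_t}{S_{t-1}}\le L.\qquad∎$$

From here on, $\mathbb E$ integrates over a fresh example, with the functions built by the algorithm held fixed. Put

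$$\bar p(x)=\frac1n\sum_tp_t(x),\qquad\bar\pi=\frac1n\sum_t\pi_t,\qquad\Psi=\frac1n\sum_t\mathbb E\,\omega_t(x,p_t(x)).$$

**Lemma 3.** *With probability at least $1-\delta/(2n)$, all of the following hold.*

*(a) For every gap test $g$, both $\mathbb Eg(x,\bar p(x))$ and $\frac1n\sum_tg(x_t,p_t)$ are within $1/20$ of $\mathbb Eg$.*

*(b) For every level test $v$, $\ \frac1n\sum_t\mathbb Ev_t(x,p_t(x))\le\frac8n\sum_t\mathbb Ev_t+1$.*

*(c) The value computed in step 4 satisfies $\nu\le\hat\nu\le4\nu+s$.*

*(d) $\sum_tQ_t\le2\sum_tq_t+L$ and $S_n\le2n\Psi+2L/s$.*

*Proof.* By Lemma 2 and Markov's inequality, every final weight is at most $e^{3L}$, except with probability $Je^{-L}$.

(a) We have $\sum_t(X_{t,g}+X_{t,g}^2)\le3L$. Apply Lemma 1(1) twice, first conditioning on the past, and then on the past together with $(x_t,y_t)$. Dividing by $\lambda n=100L$ gives

$$\mathbb Eg-\mathbb Eg(x,\bar p(x))\le\frac1{25},\qquad\frac1n\sum_t\big(g(x_t,y_t)-g(x_t,p_t)\big)\le\frac1{25}.$$

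By Bernstein's inequality, (4) and (5),

$$\frac1n\sum_tg(x_t,y_t)-\mathbb Eg\le\frac{\sqrt{24}}\Gamma+\frac4{3\Gamma^2}<\frac1{100}.$$

The gap tests are closed under negation, so all three bounds hold in absolute value.

(b) The weight bound and Lemma 1(2) give

$$\lambda\sum_tv_t(x_t,p_t)\le2\sum_tZ_{t,v}+3L\le4\lambda\sum_t\mathbb Ev_t+5L.$$

Lemma 1(3) then gives $\lambda\sum_t\mathbb Ev_t(x,p_t(x))\le8\lambda\sum_t\mathbb Ev_t+12L$. Divide by $\lambda n$.

(c) Let $I_h=\frac1n\sum_tQ_t\ell_h(x_t,y_t)/q_t$. Apply Lemma 1(2) and 1(3) to $Z_{t,v}$ with $v=\ell_h/s$. They give $I_h\le2\,err(h)+s/100$ and $err(h)\le2I_h+s/50$. Minimize over $h$.

(d) Apply Lemma 1(2) to $Q_t$, conditioning on the past and $x_t$. Apply it again to $s\omega_t$, conditioning on the past.

We used at most three events per test and two more. The total failure probability is at most $(4J+2)e^{-L}\le\delta/(2n)$. ∎

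### A.3 Final Generalization Bound

**Lemma 4.** *Suppose $f:H\to\mathbb R$ satisfies $|f(h)-a-\Delta_h|\le b(s+\Delta_h)$ for all $h$, for some $a\in\mathbb R$ and $b\in[0,1]$. Then $|f(h)-\min f-\Delta_h|\le2b(s+\Delta_h)$.*

*Proof.* Every $h$ has $f(h)-a\ge-bs$, and a hypothesis with $\Delta_h=0$ has $f(h)-a\le bs$. So $|\min f-a|\le bs$. ∎

*Proof of Theorem 1.* By Lemma 3(a) and (4), $\widehat{err}$ satisfies the hypothesis of Lemma 4 with $b=3/40$. Together with Lemma 3(c), this restores (3). The failure probabilities $\delta/(2n)$ sum to $\delta$ over $n=1,2,4,\dots$. From now on we work on the event that the conclusions of Lemma 3 hold in every epoch.

We claim that in epoch $n$,

$$\varepsilon_n\le s\le4\Gamma^2\varepsilon_n.\tag{6}$$

The lower bound follows from (4). For $n=1$, the upper bound holds because $s=\Gamma^2L_1$. In a later epoch, the previous value of $s$ is at most $8\Gamma^2\varepsilon_n$ by induction. So the first and third terms in step 1 are at most $4\Gamma^2\varepsilon_n$. By (3), the second is at most

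$$\Gamma\sqrt{(4\nu+8\Gamma^2\varepsilon_n)L/n}\le(2\Gamma+\sqrt8\,\Gamma^2)\varepsilon_n\le4\Gamma^2\varepsilon_n.$$

After $n$ rounds, the last completed epoch $m$ has $m>n/4$. By (3) and (6), its output has gap at most $s/3\le2\Gamma^2\varepsilon_m\le8\Gamma^2\varepsilon_n$. ∎

## B Proofs of the Label Complexity

Fix an epoch $n$ and write $\varepsilon=\varepsilon_n$. If $\varepsilon>1$, then $\varepsilon\le3L/n$, so $N_n\le n\le3L/\varepsilon$ and all the bounds hold for this epoch. We therefore assume $\varepsilon\le1$.

### B.1 Bounding the Number of Requests

**Lemma 5.** $N_n\le cL\log(2n)(\Psi^2+1/\varepsilon)$.

*Proof.* Since $\sum_tS_{t-1}\omega_t\le S_n^2/2$,

$$\sum_tq_t\le\frac{400L}s+\frac{3\lambda^2\log_2(2n)}{2L}S_n^2 .$$

Lemma 3(d) and $L/s\le n$ give $S_n^2\le8n^2(\Psi^2+1)$. The claim follows from $\lambda n=100L$, from $s\ge\varepsilon$ and from the first part of Lemma 3(d). ∎

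**Lemma 6.** *Every twin $D'\in\mathcal N_\alpha(D,\varepsilon)$, including $D$ itself, satisfies*

$$\mathbb E\sqrt{\textstyle\sum_g\bar\pi(g)\operatorname{Var}'(g\mid x)}\le6\sqrt{\Phi(D',\varepsilon)}.$$

*Proof.* By Definition 2, the ratio of $\varepsilon+\Delta'_h+\Delta'_{h'}$ to $\varepsilon+\Delta_h+\Delta_{h'}$ lies in $[1/2,3/2]$. With (4) and (6), this gives

$$s+\hat\Delta_h\ge\frac{\varepsilon+\Delta_h+\Delta_{\hat h}}4\ge\frac{\varepsilon+\Delta'_h+\Delta'_{\hat h}}6 .$$

In the definition of $\Phi$, take $\pi(h,\hat h)=\bar\pi(g_h)+\bar\pi(-g_h)$. ∎

### B.2 Constructing the Twin

*Proof of Theorem 2.* Let $\tau=\alpha/(4\Gamma^2)$. Let $D'$ have the marginal of $D$ and the conditional label distribution

$$(1-\tau)\,\mathbb P[\cdot\mid x]+\tau\,\bar p(x).$$

We first check that $D'$ is a twin. Lemma 3(a) gives $|\mathbb E'g_h-\mathbb Eg_h|\le\tau/20$. By (4), the function $h\mapsto\mathbb E'\ell_h$ satisfies the hypothesis of Lemma 4 with $b=3\tau/40$. With (6), it follows that

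$$|\Delta'_h-\Delta_h|\le\tau(s+\Delta_h)\le\alpha(\varepsilon+\Delta_h).$$

For $u\in U$, Lemma 3(b) applied to $u/s$ gives $0\le\mathbb Eu(x,\bar p(x))\le8\,\mathbb Eu+s$. Hence

$$|\mathbb E'u-\mathbb Eu|\le\tau(7\,\mathbb Eu+s)\le\alpha(\varepsilon+\mathbb Eu).$$

It remains to bound $\Psi$. Fix $x$ and suppress it from the notation, so that $p_t$ now means $p_t(x)$. Let

$$a_t(y)=\sum_g\pi_t(g)\big(g(y)-g(\bar p)\big)^2,\qquad\bar a=\frac1n\sum_ta_t.$$

A variance is at most the second moment about any point, so

$$\omega_t(x,p_t)\le\Big(\sum_yp_t(y)a_t(y)\Big)^{1/2}\le\sum_y\sqrt{p_t(y)a_t(y)}.$$

Apply Cauchy–Schwarz over $t$ and then over $y$:

$$\frac1n\sum_t\omega_t(x,p_t)\le\sum_y\sqrt{\bar p(y)\bar a(y)}\le\Big(|\mathcal Y|\sum_g\bar\pi(g)\operatorname{Var}_{\bar p}g\Big)^{1/2}.$$

Variance is nonnegative and concave in the distribution, so $\operatorname{Var}'(g\mid x)\ge\tau\operatorname{Var}_{\bar p}g$. Taking expectations over $x$ and using Lemma 6, we get $\Psi^2\le36|\mathcal Y|\,\Phi(D',\varepsilon)/\tau$. Lemma 5 finishes the proof. ∎

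### B.3 Final Label Complexity Bounds

The per-epoch bounds below are non-increasing in $\varepsilon$, and Assumption 1 weakens as $\varepsilon$ grows. The first $n$ rounds meet at most $\log_2(2n)$ epochs, each with $\varepsilon\ge\varepsilon_n$. It therefore suffices to treat one epoch.

*Proof of Theorem 4.* Let $I=\lceil\log_4(1/\varepsilon)\rceil$. Let $r_i$ and $e_i$ be the requester and the leak of the $i$-th pair in Assumption 1. Let $i(x)$ be the largest $i\le I$ with $r_i(x)\le0$, or $0$ if there is none. Put $\zeta(x)=2^{-i(x)}$ and $p_{\min}(x)=\min_y\mathbb P[y\mid x]$. We use three pointwise bounds.

First, either $i(x)=I$ or $r_{i(x)+1}(x)>0$. Hence

$$\zeta\le\sqrt\varepsilon+2\sqrt{\kappa p_{\min}}.$$

Second, all pairs with $r_i(x)\le0$ predict the same label, since each predicts a label of probability at least $3/4$. This label is wrong with probability at most $\zeta^2$, so

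$$\sum_i2^i\,\mathbb E[e_i\mid x]\le2\zeta.$$

Third, for every $p$,

$$\omega_t(x,p)\le b_t(x)\zeta(x)+\sum_{i=1}^I2^ib_t(x)e_i(x,p).$$

If $i(x)=0$, this follows from $\omega_t\le b_t$. If $i=i(x)\ge1$, use $\operatorname{Var}_pg\le\operatorname{osc}_g^2\cdot(1-p(y_0))$ with $y_0$ the predicted label. It gives $\omega_t\le2b_t\sqrt{e_i(x,p)}\le b_t\big(2^{-i}+2^ie_i(x,p)\big)$.

Combine the last two bounds with Lemma 3(b) for the tests $b_te_i$:

$$\Psi\le\frac{17}n\sum_t\mathbb E[b_t\zeta]+2^{I+1}.$$

Considering only the two extreme labels shows that $\operatorname{Var}(g\mid x)\ge p_{\min}\operatorname{osc}_g^2/2$. Hence $b_t^2p_{\min}\le\sum_g\pi_t(g)\operatorname{Var}(g\mid x)$. The first bound, $b_t\le1/\varepsilon$, Jensen's inequality over $t$ and Lemma 6 now give

$$\frac1n\sum_t\mathbb E[b_t\zeta]\le\varepsilon^{-1/2}+12\sqrt{\kappa\Phi(D,\varepsilon)}.$$

Since $2^{I+1}\le4\varepsilon^{-1/2}$, we obtain $\Psi^2\le c\big(\kappa\Phi(D,\varepsilon)+1/\varepsilon\big)$. Apply Lemma 5, sum over epochs, and then apply Theorem 3 at the final accuracy. ∎

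*Proof of Corollary 1.* Let $D'$ be the twin from Theorem 2 with $\alpha=1/4$. Put

$$\sigma^2(x)=1-\max_y\mathbb P'[y\mid x],\qquad G_\pi(x)=\sum_{h,h'}\frac{\pi(h,h')\,d_{h,h'}(x)^2}{(\varepsilon+\Delta_h+\Delta_{h'})^2}\le\frac1{\varepsilon^2}.$$

We have $\operatorname{Var}'(\ell_h-\ell_{h'}\mid x)\le4d_{h,h'}^2\sigma^2$. With the ratio bound in the proof of Lemma 6, this gives

$$\Phi(D',\varepsilon)\le16\max_\pi\big(\mathbb E[\sigma\sqrt{G_\pi}]\big)^2.\tag{7}$$

For every pair, $\mathbb E[\sigma^2\mathbb I\{r\le0\}]\le\mathbb E'e_{h,r}\le2\,\mathbb Ee_{h,r}+\varepsilon$. Taking $r\equiv0$ gives $\mathbb E\sigma^2\le2\beta+\varepsilon$. Each claim now follows from (7) and Cauchy–Schwarz.

1. Use $G_\pi\le1/\varepsilon^2$ and $(\mathbb E\sigma)^2\le2\,\mathbb P[r>0]\,\mathbb E\sigma^2+2\,\mathbb E[\sigma^2\mathbb I\{r\le0\}]$.
2. We have $\mathbb Ed_{h,h'}^2\le K_\ell\,\mathbb E|\ell_h-\ell_{h'}|\le K_\ell(2\nu+\Delta_h+\Delta_{h'})$. So $(\mathbb E[\sigma\sqrt{G_\pi}])^2\le\mathbb E\sigma^2\,\mathbb EG_\pi\le K_\ell(2\beta+\varepsilon)(2\nu/\varepsilon^2+1/\varepsilon)$.
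3. Use $\sigma\le1$ and $(\mathbb E\sqrt{G_\pi})^2\le\mathbb E[G_\pi/\varphi]$ for every $\varphi>0$ with $\mathbb E\varphi=1$. ∎

## C Proofs of the Lower Bounds

*Proof of Theorem 3.* Take a verifier that requests $M<\infty$ labels in expectation under $D$. The expected number of requests falling in a set defines a measure on $\mathcal X$. The pool almost surely avoids any fixed null set, so this measure has a density $q$ with respect to the marginal, and $\mathbb Eq=M$. Put $\tilde q=q+1/\varepsilon$.

Fix $h,h'$ and define

$$z=\frac{\ell_h-\ell_{h'}}{\varepsilon+\Delta_h+\Delta_{h'}},\qquad\tilde z=z-\mathbb E[z\mid x],\qquad V=\mathbb E[\tilde z^2/\tilde q].$$

We claim that $V\le72$. Suppose not, and let $\psi=3\tilde z/(V\tilde q)$. Then $\mathbb E[\psi\mid x]=0$, $\mathbb E[\psi z]=3$ and $|\psi|\le6/V<1/2$. So $dD_\pm=(1\pm\psi)\,dD$ defines two distributions on which the verifier must succeed. Their risks satisfy

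$$err_+(h')+err_-(h)=2\nu+\Delta_h+\Delta_{h'}-3(\varepsilon+\Delta_h+\Delta_{h'})\le2\nu-3\varepsilon.$$

On the other hand, $err_+(f)+err_-(f)=2\,err(f)\ge2\nu$ for every $f\in H$. Hence no member of $H$ has excess risk at most $\varepsilon$ under both $D_+$ and $D_-$.

For one sign, say $+$, the event that the output has excess risk above $\varepsilon$ for $D_+$ thus has probability at least $1/2$ under $D$. It has probability at most $1/4$ under $D_+$. By Pinsker's inequality, the relative entropy between the laws of the interaction under $D$ and $D_+$ is at least $1/8$.

The unlabeled pool has the same law in both cases. By the chain rule, as in Kaufmann et al. [2016], the relative entropy is the expected sum of the label divergences at the requested points. Since $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$, it equals

$$\mathbb E[-q\ln(1+\psi)]\le\mathbb E[q\psi^2]\le9/V<1/8.$$

This contradiction proves the claim. Finally, for any $\pi$, Cauchy–Schwarz gives

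$$\Big(\mathbb E\sqrt{\textstyle\sum_{h,h'}\pi(h,h')\operatorname{Var}(z_{h,h'}\mid x)}\Big)^2\le\mathbb E\tilde q\cdot\sum_{h,h'}\pi(h,h')V_{h,h'}\le72\Big(M+\frac1\varepsilon\Big).\qquad∎$$

*Proof of Proposition 1.* Let $\mathcal X=\{0,\dots,k\}$, and note that $k\ge4$. Give the point $0$ mass $16\nu/3\le1/2$, and spread the remaining mass evenly. For $i=0,\dots,k$:

- $h_i$ equals $1/2$ on $\{0,i\}$ and $1$ elsewhere;
- $r_i$ marks exactly $\{0,i\}$;
- $D_i$ has binary labels with $\mathbb E[y\mid x]=h_i(x)$.

Let $H$ consist of the $h_i$, and let $R$ consist of the $r_i$ and $r\equiv0$.

Under $D_i$ the best hypothesis is $h_i$. Its unnormalized conditional loss is $3/4$ on $\{0,i\}$ and zero elsewhere. This gives $C=4/3$ and the stated risks. The coefficient $\theta$ measures disagreement in sign, and all hypotheses are positive, so $\theta=0$.

Under $D_0$, the pair $(h_0,r_0)$ satisfies Assumption 1 with $\kappa=1$ at every level. In any twin of $D_0$, the event $\{x\ne0,\ y=-1\}$ has probability at most $\alpha\varepsilon$. After a perturbation as in Definition 1, its probability is at most $3\alpha\varepsilon/2<\varepsilon$. This probability bounds the excess risk of $h_0$. So outputting $h_0$ with no labels verifies every twin, and $\Lambda_\alpha(D_0,\varepsilon)=0$.

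Under $D_i$ with $i\ge1$, every hypothesis other than $h_i$ has excess risk at least $1/(32k)>\varepsilon$. Couple the runs under $D_i$ and $D_0$ so that they agree until the first request at the point $i$. Then

$$\tfrac34\le\mathbb P_0[\text{a label is requested at }i]+\mathbb P_0[\text{the output is }h_i].$$

Let $T\le k$ count the points of $\{1,\dots,k\}$ at which a label is requested. Summing over $i$ gives $\mathbb E_0T\ge3k/4-1\ge k/2$. Hence $\mathbb P_0[T\ge k/4]\ge1/3$. ∎
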